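\documentclass{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\renewcommand\P{{\mathbf{P}}}
\newcommand\E{{\mathbf{E}}}
\newcommand\R{{\mathbf{R}}}
\newcommand\eps{{\varepsilon}}
\newcommand\uu{{\mathsf{u}}}
\newcommand\fl{\operatorname{fl}}
\newcommand\tr{\operatorname{tr}}
\newcommand\diag{\operatorname{diag}}
\newcommand\rank{\operatorname{rank}}
\newcommand\im{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{question}[theorem]{Question}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Singular vectors under rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Perturbation bounds for singular vectors improve greatly when the noise has
independent entries. Rounding errors are a standard motivation for such bounds,
although they are determined by the data and are far from independent. We prove
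that the improved bounds do hold for them when the data are recorded in generic
units.

Take any real $n\times n$ matrix, multiply each row and column by a factor in
$[1,2)$, round to nearest with $b$ significant bits (without overflow or
underflow), and undo the scaling. If $b\ge(1+\eps)\log_2 n$, then for most choices
of the factors the singular vectors obey the bound of O'Rourke, Vu and Wang for
independent noise, up to a logarithm of the rank. The threshold $\log_2 n$ is
sharp for this bound. In the same range, the spectral measure of any given vector,
on the scale of the noise, is asymptotically the one produced by Bernoulli noise.
If the rank is bounded and all rows and columns have equal length, $2\log_2 n$
bits give the stronger bound known for gaussian noise.
\end{abstract}

\maketitle

{\it MSC indices: 65F15, 65G50, 15A42, 60B20}

\section{Introduction}

The singular vectors of a data matrix are almost always computed from a rounded
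copy of it. Rounding is therefore present in principal component analysis even
when every other kind of noise is absent, and one faces the following problem.

\begin{problem}
Let $A=(a_{ij})$ be a nonzero real $n\times n$ matrix with singular values
$\sigma_1\ge\dots\ge\sigma_n$ and unit right singular vectors $v_1,\dots,v_n$.
Let $\sigma_k',v_k'$ be those of a rounded copy $A+E$. Estimate
$\sin\angle(v_k,v_k')$.
\end{problem}

We set $\delta_k:=\min(\sigma_{k-1}-\sigma_k,\sigma_k-\sigma_{k+1})$, where
$\sigma_0=\infty$ and $\sigma_{n+1}=0$, and assume $\delta_k>0$ whenever $v_k$ is
discussed. The Euclidean and spectral norms are written $\|\cdot\|$, and the
Frobenius norm $\|\cdot\|_F$. Asymptotic notation refers to $n\to\infty$ and is
uniform in $A$ and $k$.

\subsection{Worst-case and random perturbation}

Suppose that the entries of $E$ are at most $\nu$ in absolute value. Wedin's
theorem \cite{Wed} gives
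$$\sin\angle(v_k,v_k')\le C\|E\|/\delta_k\le C\nu n/\delta_k .$$
Vu \cite{Vu} discovered that if $A$ has low rank $r$, $\sigma_1$ is large, and the
entries of $E$ are independent signs $\pm\nu$, then a gap of order
$\nu\sqrt{r\log n}$ already keeps $v_1$ in place. O'Rourke, Vu and Wang
\cite{OVW1} sharpened this to
\begin{equation}\label{ovw}
\sin\angle(v_1,v_1')\le C\Big(\frac{\nu\sqrt r}{\delta_1}
+\frac{\nu\sqrt n}{\sigma_1}+\frac{\nu^2n}{\sigma_1\delta_1}\Big)
\end{equation}
with probability close to one. For iid gaussian noise the last term can be
removed, with $r+\log n$ in place of $r$ \cite{OVW2,Wang}. Unequal variances
produce a real bias, studied in \cite{LWW}.

\subsection{Rounding}

Rounding is one of the sources of noise named in \cite{Vu} to motivate the random
model. Treating rounding errors as independent is an old practice; see \cite{HM}
and its references. Independence is true for stochastic rounding, which draws a
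fresh random number for each entry \cite{Dex,MYD}. Under the usual rounding to
nearest, however, $E$ is a function of $A$, and a matrix of low rank has far fewer
parameters than entries.

\begin{question}\label{question}
Do the bounds for random noise hold for rounding to nearest, and how many bits
does this take?
\end{question}

Let $\fl$ round each entry to the nearest binary floating-point number with $b$
significant bits and unrestricted exponent. Put
$$\uu:=2^{-b},\qquad \nu:=\uu\max_{i,j}|a_{ij}| .$$

Some genericity is necessary. For even $n$ consider
\begin{equation}\label{example}
A=J+\lambda ww^T,\qquad w=n^{-1/2}(1,\dots,1,-1,\dots,-1)^T,
\end{equation}
where $J$ is the all-ones matrix and $w$ has $n/2$ entries of each sign. If
$\lambda=\uu n/3$, then $\fl(A)=J$. So rounding can erase a singular value of
order $\nu n$.

We ask only that the \emph{units} of the rows and columns be generic. For
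$x,y\in[0,1)^n$ let $D_x:=\diag(2^{x_i})$ and $D_y:=\diag(2^{y_j})$. The matrix
that is stored is $\fl(D_xAD_y)$. In the original units it reads
\begin{equation}\label{model}
A+E:=D_x^{-1}\fl(D_xAD_y)D_y^{-1}.
\end{equation}
The entries of $E$ are at most $\nu$ in absolute value. In all our theorems $E$ is
given by \eqref{model}, and probability means Lebesgue measure on the pairs
$(x,y)$. The $n^2$ errors are thus functions of only $2n$ parameters. One can also
compare $D_xAD_y$ directly with its rounding; see Section \ref{section:extension}.

\subsection{Generic units and improved bounds}

The answer to Question \ref{question} is that about $\log_2n$ bits are needed, and
that they suffice for every matrix. We start with the simplest statement.

\begin{corollary}\label{cor}
For any $\eps,\eta>0$ there is $C$ such that the following holds for $n\ge C$ and
$\uu\le n^{-1-\eps}$. If $A$ has rank $r$ and $\delta_1\ge C\nu\sqrt r\log(2r)$,
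then $\sin\angle(v_1,v_1')\le\eta$ with probability at least $1-\eta$.
\end{corollary}

As $\sigma_1\ge\nu/\uu\ge\nu n$, this follows from our main theorem, which makes
no assumption on the rank, the entries or the singular vectors of $A$.

\begin{theorem}[$\sin$-theorem for rounding]\label{thm:main}
For any $\eps>0$ there is $C$ such that the following holds for
$\uu\le n^{-1-\eps}$. Let $r$ be the number of singular values of $A$ exceeding
$\sigma_k/2$, and let $t\ge1$. With probability at least $1-t^{-2}-o(1)$,
\begin{equation}\label{main}
\sin\angle(v_k,v_k')\le C\Big(\frac{t\nu\sqrt r\log(2r)}{\delta_k}
+\frac{\nu\sqrt n}{\sigma_k}+\frac{\nu^2n}{\sigma_k\delta_k}\Big).
\end{equation}
\end{theorem}

This is \eqref{ovw} up to the factor $\log(2r)$. Call $A$ \emph{equilibrated} if
all its rows and columns have the same Euclidean length. For such matrices we can
remove the last term.

\begin{theorem}\label{thm:equi}
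For any $\eps>0$ there is $C$ such that the following holds for
$\uu\le n^{-1-\eps}$. Let $A$ be equilibrated and of rank $r$, and let $t\ge1$.
With probability at least $1-t^{-2}-o(1)$,
$$\sin\angle(v_k,v_k')\le C\Big(\frac{t\nu r\sqrt{n^2\uu+\log n}}{\delta_k}
+\frac{\nu\sqrt n}{\sigma_k}\Big).$$
\end{theorem}

For $\uu\le n^{-2}$ and bounded $r$, this is the gaussian bound of \cite{OVW2}.

Both theorems become trivial when $\sigma_k$ falls to the noise level
$\nu\sqrt n$. There we show that rounding has the same asymptotic effect as
independent noise. The relative error $E_{ij}/a_{ij}$ of a nonzero entry has mean
square $s\uu^2$, where $s=\frac1{8\ln2}+O(\uu)$ depends only on $b$.

\begin{theorem}[Universality]\label{thm:univ}
Fix $\eps>0$ and a continuous function $h$ on $[0,\infty)$ vanishing at infinity,
and let $\uu\le n^{-1-\eps}$. Let $B$ have independent symmetric entries
$\pm\sqrt s\,\uu\,a_{ij}$, and let $\sigma_k'',v_k''$ be the singular values and
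vectors of $A+B$. Then
$$\sum_k h\Big(\frac{\sigma_k'}{\nu\sqrt n}\Big)(v\cdot v_k')^2
-\sum_k h\Big(\frac{\sigma_k''}{\nu\sqrt n}\Big)(v\cdot v_k'')^2\longrightarrow0$$
in probability, uniformly over all $A$ and all deterministic unit vectors $v$.
\end{theorem}

These results rest on a bound for $\|E\|$ with no logarithmic loss. Let
$\operatorname{row}(E)$ and $\operatorname{col}(E)$ be the largest lengths of a
row and of a column of $E$.

\begin{theorem}\label{thm:norm}
Fix $\eps>0$.
\begin{itemize}
\item[(a)] If $\uu\le n^{-1-\eps}$, then $\|E\|\le C(\eps)\nu\sqrt n$ with
probability $1-O(n^{-20})$.
\item[(b)] If $\uu\le n^{-2-\eps}$, then
$\|E\|\le\operatorname{row}(E)+\operatorname{col}(E)+o(\nu\sqrt n)$ with
probability $1-o(1)$.
\end{itemize}
\end{theorem}

As an illustration, take $\lambda=\theta\uu\sqrt{sn}$ in \eqref{example}, with
$\theta>0$ fixed. The entries of $\lambda ww^T$ are now smaller than the rounding
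unit by a factor of order $\sqrt n$. Nevertheless, for $\uu\le n^{-2-\eps}$ we
will see that
\begin{equation}\label{bbp}
(v_2\cdot v_2')^2\longrightarrow\max(0,1-\theta^{-2})\quad\text{in probability}.
\end{equation}
This is exactly the phase transition of independent noise \cite{BGN}.

The exponents in Theorems \ref{thm:main} and \ref{thm:norm} cannot be improved.

\begin{theorem}\label{thm:sharp}
Let $n\to\infty$ through even values, and let $\uu\to0$.
\begin{itemize}
\item[(a)] If $n\uu\to\infty$, there are equilibrated matrices of rank two for
which the right side of \eqref{main} tends to $0$ (with $k=2$ and $t$ fixed),
while $\sin\angle(v_2,v_2')\to1$ and $\|E\|/(\nu\sqrt n)\to\infty$ in probability.
\item[(b)] If $n^2\uu\to\infty$, there are matrices for which the inequality of
Theorem \ref{thm:norm}(b) fails with probability $1-o(1)$.
\end{itemize}
\end{theorem}

Let us mention the closest earlier work. Quantization errors are known to become
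independent, under suitable conditions, when the step tends to zero with the
dimension fixed \cite{JWW}. The issue here is how the precision must grow with the
dimension. The effect of lower precision on small singular values is studied in
\cite{BDI}, with rounding modelled as a normwise perturbation. Our $E$ is a kernel
random matrix whose kernel changes from entry to entry. For one positive
semidefinite kernel, general norm bounds with logarithmic factors are given in
\cite{KRM}. For matrices with iid isotropic rows, bounds without logarithms are
given in \cite{Tik,CT}, under moment or projection assumptions. Given $y$, our
rows are independent, but they are neither identically distributed nor isotropic,
and we prove directly the estimate that we need.

Section \ref{section:prelim} collects the tools. The theorems are proved in
Sections \ref{section:proof1}--\ref{section:sharp}, and Section
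\ref{section:extension} discusses extensions. One lemma is proved in the appendix.

\section{Preliminaries: Linear Algebra, Rounding and Probability}
\label{section:prelim}

\subsection{Linear Algebra}

For a square matrix $Y$, the symmetric matrix
$\widehat Y:=\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$ has
eigenvalues $\pm\sigma_j(Y)$. Let the columns of $U$ and $V$ be orthonormal bases
for the spans of the first $r$ left and right singular vectors of $A$. Let $P$ be
the orthogonal projection onto the direct sum of these spans, and $P^\perp:=I-P$.
Note that $P$ commutes with $\widehat A$. On the range of $P$ define
$$T(z):=P\widehat EP+P\widehat EP^\perp
\big(z-P^\perp(\widehat A+\widehat E)P^\perp\big)^{-1}P^\perp\widehat EP .$$
The next lemma is a standard use of the Schur complement; compare
\cite{OVW1,OVW2}.

\begin{lemma}\label{lem:schur}
Assume $\|E\|\le\sigma_k/8$ and $\sigma_{r+1}\le\sigma_k/2$. Then
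$\|T(\sigma_k')\|\le\|U^TEV\|+4\|E\|^2/\sigma_k$, and for every real $c$
$$\sin\angle(v_k,v_k')\le\frac{3\|T(\sigma_k')-c\|}{\delta_k}
+\frac{6\|E\|}{\sigma_k}.$$
\end{lemma}

\begin{proof}
Put $\lambda:=\sigma_k'\ge7\sigma_k/8$ and $T:=T(\lambda)$. The compression of
$\lambda-\widehat A-\widehat E$ to the range of $P^\perp$ is at least
$\sigma_k/4$, which gives the first claim. It also shows that
$\lambda-\widehat A-\widehat E$ and its Schur complement $\lambda-P\widehat AP-T$
have the same numbers of negative and of zero eigenvalues. Hence $\lambda$ is the
$k$th largest eigenvalue of $P\widehat AP+T$ on the range of $P$.

Let $p$ and $p'$ be the unit eigenvectors of $\widehat A$ and
$\widehat A+\widehat E$ formed from the $k$th pairs of singular vectors. The
eigenvalue equation gives
$$\|P^\perp p'\|\le4\|E\|/\sigma_k,\qquad
(\lambda-c-\widehat A)Pp'=(T-c)Pp'.$$
We may assume $\|T-c\|\le\delta_k/2$. By Weyl's inequality
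$|\lambda-c-\sigma_k|\le\delta_k/2$, so the other eigenvalues of $\widehat A$ are
at distance at least $\delta_k/2$ from $\lambda-c$. The part of $Pp'$ orthogonal
to $p$ therefore has length at most $2\|T-c\|/\delta_k$. Finally,
$\sin\angle(v_k,v_k')\le\sqrt2\sin\angle(p,p')$.
\end{proof}

\subsection{The rounding function}

Let $x_1,\dots,x_n,y_1,\dots,y_n$ be independent, and let $\E_x,\E_y$ denote
integration over one family. We call a matrix $\xi$ with entries
$\xi_{ij}=f_{ij}(x_i,y_j)\in[-1,1]$ \emph{$\tau$-quasirandom} if, for all $i,j$,
\begin{itemize}
\item[(Q1)] the integral operator with kernel $f_{ij}$ has $L^2$ norm at most
$\tau$;
\item[(Q2)] $|\E_x\xi_{ij}|\le\tau^2$ and $|\E_y\xi_{ij}|\le\tau^2$;
\item[(Q3)] $\E_x\xi_{ij}^2=\E_y\xi_{ij}^2=s_{ij}$, a constant.
\end{itemize}

Let $\psi(t)$ be the nearest integer to $t$ minus $t$, and $N:=1/(2\uu)$. The
floating-point numbers in $[1,2]$ are the multiples of $1/N$. So, apart from ties,
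for $t\ne0$
$$\fl(t)=t\big(1+\uu\,\varphi(\log_2|t|)\big),$$
where $\varphi$ has period one and $\varphi(x)=2^{1-x}\psi(N2^x)$ on $[0,1)$.
Consequently
\begin{equation}\label{entries}
E_{ij}=\uu\,a_{ij}\,\varphi(\log_2|a_{ij}|+x_i+y_j),
\end{equation}
with $E_{ij}=0$ if $a_{ij}=0$. We have $|\varphi|\le1$, and
$s=\int_0^1\varphi^2$.

\begin{lemma}\label{lem:round}
The matrix $\xi:=E/\nu$ is $\tau$-quasirandom with $\tau=C\sqrt\uu$ and
$s_{ij}=s(\uu a_{ij}/\nu)^2$, where $C$ is absolute. Moreover
$s=\frac1{8\ln2}+O(\uu)$, and for all intervals $I\subset[0,1]$ and all real $h$,
\begin{equation}\label{phi}
\Big|\int_I\varphi\Big|\le C\uu,\qquad
\int_0^1|\varphi(x+h)-\varphi(x)|^2dx\le\frac{C|h|}{\uu}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\psi(t)=\sum_{m\ne0}c_me^{2\pi imt}$ in $L^2$, with $|c_m|=1/(2\pi|m|)$.
For every integer $l$, the second derivative of $mN2^x-lx$ has absolute value at
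least $|m|N\ln^22$ on $[0,1]$. By van der Corput's lemma
\cite[Chapter VIII]{Stein}, the $l$th Fourier coefficient of $\varphi$ is
$O(\sum_m|m|^{-3/2}N^{-1/2})=O(\sqrt\uu)$. The norm of the operator with kernel
$\varphi(\alpha+x+y)$ is the supremum of the moduli of these coefficients. This
gives (Q1).

The first bound in \eqref{phi} follows by substituting $t=N2^x$ and integrating by
parts, since $\psi$ has a bounded primitive. The same argument for
$\psi^2-\frac1{12}$ gives $s=\frac1{12}\int_0^14^{1-x}dx+O(\uu)$. Periodicity now
gives (Q2) and (Q3). The second bound in \eqref{phi} holds because $\varphi$ is
bounded and has total variation $O(N)$ over a period.
\end{proof}

Until the end of Section \ref{section:proof2}, $\xi=E/\nu$ is $\tau$-quasirandom,
$n$ is large, and constants may depend on $\eps$. After decreasing $\eps$, we may
assume that $\eps\le1$ and $\tau^2\le n^{-1-\eps}$, and that
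$\tau^2\le n^{-2-\eps}$ in Theorem \ref{thm:norm}(b). We set
$$\rho:=\Big(n\tau^2+\frac{\log n}n\Big)^{1/2}=o(1),\qquad
\vartheta:=(\log n)^{-5}.$$

\subsection{Probability}

We use three matrix inequalities, in the forms given by Tropp.

\smallskip
\emph{Chernoff} \cite[Theorem 7.2.1]{T1}. Let $Z_j$ be independent and positive
semidefinite, with $\|Z_j\|\le L$, $\|\sum\E Z_j\|\le\mu$ and
$\tr\sum\E Z_j\le D$. For $t\ge\mu+L$,
\begin{equation}\label{chernoff}
\P\Big(\Big\|\sum Z_j\Big\|>t\Big)\le2(1+D/\mu)(e\mu/t)^{t/L}.
\end{equation}
The dimension does not appear, so by taking finite-dimensional compressions this
holds on a separable Hilbert space.

\emph{Rosenthal} \cite{T2}. For independent centered $r\times r$ matrices $Z_i$,
with $v:=\max(\|\sum\E Z_iZ_i^T\|,\|\sum\E Z_i^TZ_i\|)$,
\begin{equation}\label{rosenthal}
\E\Big\|\sum Z_i\Big\|^2\le Cv\log(2r)+C\log^2(2r)\,\E\max_i\|Z_i\|^2 .
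\end{equation}

\emph{Freedman} \cite{T3}. Let $Y_l$ be a martingale of symmetric $d\times d$
matrices with $Y_0=0$. If its increments have norm at most $L$ and its predictable
quadratic variation has norm at most $v$, then
\begin{equation}\label{freedman}
\P\big(\max_l\lambda_{\max}(Y_l)\ge t\big)\le d\exp\big(-t^2/(2v+Lt)\big).
\end{equation}

Given $y$, the rows $\xi_i$ of $\xi$ are independent. Our key lemma describes
their conditional laws. It is important that the vector $a$ and the matrix $H$
below may depend on $y$.

\begin{lemma}\label{lem:rows}
There are constants $L,C$ such that, with probability $1-O(n^{-20})$ over $y$, the
following hold for every $i$.
\begin{itemize}
\item[(i)] $\|\E_x\xi_i\xi_i^T\|\le L$.
\item[(ii)] $\P_x(|a\cdot\xi_i|>\vartheta\sqrt n)\le8\tau^2/\vartheta^2+n^{-4}$
for all unit vectors $a$.
\item[(iii)] $\E_x|\sum_{j\ne l}H_{jl}\xi_{ij}\xi_{il}|^2\le Cn\rho^2\|H\|_F^2$
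for all complex matrices $H$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $i$; we take a union bound at the end. The functions $g_j:=f_{ij}(\cdot,y_j)$
are independent random elements of $L^2(x_i)$, bounded by one. By (Q1),
\begin{equation}\label{weak}
\E_y\langle h,g_j\rangle^2\le\tau^2\|h\|_2^2\qquad\text{for every fixed }h .
\end{equation}

(i) The matrix in question is the Gram matrix of the $g_j$, so its norm is
$\|\sum g_j\otimes g_j\|$. By \eqref{chernoff} with $\mu=n^{-\eps}$, this exceeds
$L:=50/\eps$ with probability at most $n^{-40}$.

(ii) We use the Hal\'asz--Montgomery argument for large values. Write
$X(x):=n^{-1/2}(g_j(x))_j$ and $K(x,x'):=\E_y[X(x)\cdot X(x')]$. By Hoeffding's
inequality, a given pair $(x,x')$ has $X(x)\cdot X(x')>K(x,x')+\vartheta^2/2$ with
probability at most $e^{-n\vartheta^4/8}$. So with probability $1-O(n^{-40})$,
such pairs have measure at most $n^{-10}$. Assume this, take any unit vector $a$,
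and let $S:=\{x:a\cdot X(x)>\vartheta\}$ have measure $\beta$. By \eqref{weak},
$\iint_{S\times S}K\le\tau^2\beta$. Hence
$$\vartheta^2\beta^2\le\Big\|\int_SX\Big\|^2
\le\tau^2\beta+\frac{\vartheta^2\beta^2}2+2n^{-10}.$$
Thus $\beta\le\max(4\tau^2/\vartheta^2,3n^{-5}/\vartheta)$, and the same holds for
$-a$.

(iii) It suffices to bound the norm of
$\Gamma:=\sum_{j\ne l}(g_jg_l)\otimes(g_jg_l)$ by $Cn\rho^2$. This operator is
four times the average, over $I\subset\{1,\dots,n\}$, of
$$\Gamma_I:=\sum_{j\in I}Z_j,\qquad Z_j:=\sum_{l\notin I}(g_jg_l)\otimes(g_jg_l).$$
Condition on $(y_l)_{l\notin I}$. By the proof of (i), we may assume
$\|\sum_{l\notin I}g_l\otimes g_l\|\le L$. The $Z_j$ are independent, and
$$\langle h,Z_jh\rangle=\sum_{l\notin I}\langle hg_j,g_l\rangle^2
=\sum_{l\notin I}\langle hg_l,g_j\rangle^2 .$$
The first sum gives $\|Z_j\|\le L$. The second, with \eqref{weak}, gives
$\|\E Z_j\|\le n\tau^2$. Apply \eqref{chernoff} with $D=n^2$ and
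$\mu=n\rho^2=n^2\tau^2+\log n$. For large $C$ we get
$\P(\|\Gamma_I\|>C\mu)=O(n^{-40})$. As $\|\Gamma_I\|\le n^2$ always, convexity
gives $\E(\|\Gamma\|-4C\mu)_+=O(n^{-38})$. Markov's inequality completes the
proof.
\end{proof}

Properties (i) and (ii) control the norm, by the following lemma. It is proved in
Appendix \ref{section:appendix}.

\begin{lemma}\label{lem:barrier}
Fix $L,\gamma>0$. Let $X$ be an $n\times n$ matrix with independent rows $X_i$,
where $\|X_i\|\le1$ and $S_i:=\E X_iX_i^T$ has norm at most $L/n$. Let
$\beta:=\max_i\sup_{\|a\|=1}\P(|a\cdot X_i|>\vartheta)$.
\begin{itemize}
\item[(a)] If $\beta\le n^{-1-\gamma}$, then $\|X\|\le C(L,\gamma)$ with
probability $1-O(n^{-20})$.
\item[(b)] If $\beta=o(n^{-2})$, then
$\|X\|\le\max_i\|X_i\|+\|\sum S_i\|^{1/2}+o(1)$ with probability $1-o(1)$.
\end{itemize}
\end{lemma}

\section{Proofs of Theorems \ref{thm:norm} and \ref{thm:main}}
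\label{section:proof1}

Call $y$ \emph{good} if the conclusions of Lemma \ref{lem:rows} hold.

\subsection{Proof of Theorem \ref{thm:norm}}
Condition on a good $y$ and apply Lemma \ref{lem:barrier} to $X=\xi/\sqrt n$. We
have $\beta\le n^{-1-\eps/2}$, which proves (a).

In case (b) we have $\beta=o(n^{-2})$, and it remains to estimate
$\sum S_i=\frac1n\sum_i\E_x\xi_i\xi_i^T$. By \eqref{weak}, each off-diagonal entry
has mean square at most $\tau^2$. So the off-diagonal part has expected Frobenius
norm at most $n\tau=o(1)$. By Hoeffding's inequality, with probability $1-o(1)$
every diagonal entry is within $n^{-1/3}$ of the squared length of the
corresponding column of $X$. Hence
$\|\sum S_i\|^{1/2}\le\operatorname{col}(X)+o(1)$ with probability $1-o(1)$.
\qed

\subsection{Proof of Theorem \ref{thm:main}}
We first bound the noise on a pair of subspaces.

\begin{lemma}\label{lem:sub}
If $U,V$ are deterministic $n\times r$ matrices with orthonormal columns and
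$t\ge1$, then $\|U^T\xi V\|\le Ct\sqrt r\log(2r)$ with probability at least
$1-t^{-2}-o(1)$.
\end{lemma}

\begin{proof}
By (Q2), $\|\E_x\xi\|\le n\tau^2\le1$. Let $U_i\in\R^r$ be the rows of $U$, so
that $\sum U_iU_i^T=I$ and $\sum\|U_i\|^2=r$. Then
$$U^T(\xi-\E_x\xi)V=\sum_iZ_i,\qquad Z_i:=U_i\big(V^T(\xi_i-\E_x\xi_i)\big)^T.$$
Given a good $y$, the $Z_i$ are independent and centered, and Lemma
\ref{lem:rows}(i) shows that $v\le Lr$ in \eqref{rosenthal}.

To bound the last term of \eqref{rosenthal} on average over $y$, condition on
$x_i$ instead. Then $\xi_i$ has independent coordinates in $[-1,1]$, and
$\E_y\|V^T\xi_i\|^2\le r+1$. By Talagrand's inequality \cite{Tal}, a convex
$1$-Lipschitz function of such variables has subgaussian deviations, with an
absolute constant. Therefore $(\E\|V^T\xi_i\|^{2q})^{1/q}\le C(r+q)$ for $q\ge1$.
With $q=\lceil\log(2r)\rceil$,
$$\E\max_i\|Z_i\|^2\le\Big(\sum_i\E\|Z_i\|^{2q}\Big)^{1/q}
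\le C(r+q)\Big(\sum_i\|U_i\|^{2q}\Big)^{1/q}\le C'r .$$
Thus $\E[\|U^T\xi V\|^2;\ y\text{ good}]\le Cr\log^2(2r)$, and Markov's inequality
applies.
\end{proof}

Now assume the conclusions of this lemma and of Theorem \ref{thm:norm}(a). If
$\|E\|>\sigma_k/8$, then \eqref{main} is trivial for large $C$. Otherwise it
follows from Lemma \ref{lem:schur} with $c=0$. \qed

\section{Proofs of Theorems \ref{thm:equi} and \ref{thm:univ}}
\label{section:proof2}

In this section we divide $A$, $E$ and $B$ by $\nu\sqrt n$. Let
$W:=\widehat E=\widehat\xi/\sqrt n$. Indices now run from $1$ to $2n$. We put
$x_{n+j}:=y_j$, write $\xi_{ij}$ for the entries of $\widehat\xi$, and extend
$s_{ij}$ accordingly. Fix a constant $K\ge4$ such that $\|W\|\le K$ with
probability $1-O(n^{-20})$.

\subsection{The resolvent}
Let $H$ be a deterministic real symmetric matrix. We compare
$G:=(H+W-z)^{-1}$ with a solution $M$ of
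\begin{equation}\label{dyson}
M=\big(H-z-\diag(\omega_i)\big)^{-1},\qquad\omega_i=\frac1n\sum_js_{ij}M_{jj}.
\end{equation}
This equation is familiar from the case of independent entries \cite{HLN}. We
consider two situations.

\begin{itemize}
\item[(I)] $H$ is arbitrary and $\im z\ge4$. The map on $\{\im\omega_i\ge0\}$
defined by \eqref{dyson} contracts the maximum norm by a factor $16$, and we take
its fixed point.
\item[(II)] $H=0$, $|z|=2K$, and $\frac1n\sum_js_{ij}=\bar s$ for all $i$. We take
$M=mI$, where $m=m(z)$ is the Stieltjes transform of the semicircle law of
variance $\bar s\le1$, so that $1/m=-z-\bar sm$. Here we redefine $G:=0$ when
$\|W\|>K$.
\end{itemize}
In both cases $\|G\|$, $\|M\|$ and $|\omega_i|$ are at most $1/4$.

\begin{lemma}\label{lem:resolvent}
In both cases, $\E|w^T(G-M)w|^2\le C\rho^2$ for every deterministic real unit
vector $w$.
\end{lemma}

\begin{proof}
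Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Put $F:=w^T(G-M)w$
and $\Lambda:=\sup_w\|F\|_2$. With probability $1-O(n^{-20})$ we have $\|W\|\le K$,
the conclusions of Lemma \ref{lem:rows} hold for rows and for columns, and
\begin{equation}\label{lln}
\Big|\frac1n\sum_j(\xi_{ij}^2-s_{ij})M_{jj}\Big|\le C\rho\qquad\text{for all }i .
\end{equation}
The last bound is Hoeffding's inequality given $x_i$, using (Q3). All variables
below are $O(n^2)$, so the complement of this event contributes $O(n^{-10})$ to
each expectation, and we ignore it.

\smallskip
\emph{Removing one index.} Let $X_i$ be the $i$th column of $W$, so $\|X_i\|\le1$.
Define $G^i$ like $G$, with $W$ replaced by $W-e_iX_i^T-X_ie_i^T$. This matrix is
a compression of $W$ and does not depend on $x_i$. Put
\begin{gather*}
g_i:=e_i^TGw,\qquad Z_i:=X_i^TGw,\qquad p_i:=e_i^TG^iw,\qquad\zeta_i:=X_i^TG^iw,\\
\gamma_i:=G^i_{ii},\qquad\kappa_i:=X_i^TG^ie_i,\qquad Q_i:=X_i^TG^iX_i .
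\end{gather*}
The identity $G=G^i-G^i(e_iX_i^T+X_ie_i^T)G$ gives
\begin{equation}\label{system}
p_i=(1+\kappa_i)g_i+\gamma_iZ_i,\qquad\zeta_i=Q_ig_i+(1+\kappa_i)Z_i .
\end{equation}
We have $\sum|g_i|^2\le1/16$ and $\sum|Z_i|^2=\|WGw\|^2\le K^2$. Hence
$\sum|p_i|^2\le C$.

Write $Q_i-\omega_i=\Omega_i+d_i$, where
$\Omega_i:=\frac1n\sum_{j\ne l}G^i_{jl}\xi_{ij}\xi_{il}$. Since $G-G^i$ has rank
at most two and norm at most one, \eqref{lln} gives
\begin{equation}\label{diagonal}
|d_i|\le\Delta+C\rho,\qquad\text{where }\Delta:=\frac1n\sum_j|G_{jj}-M_{jj}|
\text{ satisfies }\|\Delta\|_2\le2\Lambda .
\end{equation}
Let $\E_i$ denote integration over $x_i$. Parts (i) and (iii) of Lemma
\ref{lem:rows} give
\begin{equation}\label{moments}
\E_i\big(|\zeta_i|^2+|\kappa_i|^2\big)\le\frac Cn,\qquad
\E_i|\Omega_i|^2\le C\rho^2,\qquad\E_i|\zeta_i|^4\le\frac{C\rho^2}n .
\end{equation}
For the last bound, expand $\zeta_i^2$; its diagonal part is at most $1/n$.

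\smallskip
\emph{The influence of $x_i$ on $F$.} Solving \eqref{system}, we find
$$w^T(G-G^i)w=-p_iZ_i-\zeta_ig_i
=\frac{Q_ip_i^2-2(1+\kappa_i)p_i\zeta_i+\gamma_i\zeta_i^2}
{(1+\kappa_i)^2-\gamma_iQ_i}.$$
The denominator has modulus at least $1/2$. The variable
$$F_i:=w^T(G^i-M)w+\frac{\omega_ip_i^2}{1-\gamma_i\omega_i}$$
does not depend on $x_i$, and
$$|F-F_i|\le C|p_i|\big(|\Omega_i|+|d_i|+|\kappa_i|+|\zeta_i|\big)+C|\zeta_i|^2.$$
As $p_i$ does not depend on $x_i$ and $\sum|p_i|^2\le C$, we conclude from
\eqref{diagonal} and \eqref{moments} that
\begin{equation}\label{influence}
\sum_i\|F-F_i\|_2^2\le C(\Lambda+\rho)^2 .
\end{equation}

\smallskip
\emph{The equation for $F$.} Put $c:=Mw$, so $\|c\|\le1/4$. From
$G-M=-M(W+\diag(\omega_i))G$ and \eqref{system},
\begin{equation}\label{Feq}
F=-\sum_ic_i(Z_i+\omega_ig_i)
=-\sum_ic_i\zeta_i+\sum_ic_i(\kappa_iZ_i+\Omega_ig_i)+\sum_ic_id_ig_i .
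\end{equation}
By Cauchy--Schwarz, the middle sum on the right has modulus at most
$C(\sum|c_i|^2(|\kappa_i|^2+|\Omega_i|^2))^{1/2}$, so its $L^2$ norm is $O(\rho)$.
The last sum has modulus at most $(\Delta+C\rho)/16$, so its $L^2$ norm is at most
$\Lambda/8+C\rho$. For the first sum, (Q2) gives $|\E_i\zeta_i|\le\tau^2$. Hence,
by \eqref{moments} and \eqref{influence},
$$\Big|\sum_ic_i\E\overline F\zeta_i\Big|
\le\sum_i|c_i|\Big(\frac C{\sqrt n}\|F-F_i\|_2+\tau^2\|F_i\|_2\Big)
\le C\rho(\Lambda+\rho).$$
Multiply \eqref{Feq} by $\overline F$, take expectations, and take the supremum
over $w$. This gives $\Lambda^2\le\Lambda^2/8+C\rho(\Lambda+\rho)$, so
$\Lambda=O(\rho)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:equi}}
Since $A$ is equilibrated, case (II) applies. We may assume $\|W\|\le K$, and also
$\sigma_k\ge8K$, as otherwise the claim is trivial. Define $P$ and $T(z)$ with
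$r=\rank A$, so that $P^\perp\widehat AP^\perp=0$. For $|z|=2K$, the Schur
complement formula gives $PGP=(T(z)-z)^{-1}$ on the range of $P$. With
$\Phi(z):=P(G-m)P$ we obtain
$$T(z)+\bar sm=(T(z)-z)-\frac1m=-\frac1m(T(z)-z)\Phi(z),$$
and the right side has norm at most $C\|\Phi(z)\|$. By Lemma \ref{lem:resolvent}
and polarization, $\E\|\Phi(z)\|_F^2\le Cr^2\rho^2$. So outside an event of
probability $t^{-2}$, the average of $\|\Phi(z)\|$ over the circle $|z|=2K$ is at
most $Ctr\rho$.

The function $T(z)+\bar sm(z)$ is analytic and bounded on $|z|\ge2K$, and
$\sigma_k'\ge4K$. By the Poisson formula, its norm at $\sigma_k'$ is at most three
times its average norm on the circle. Now apply Lemma \ref{lem:schur} with
$c=-\bar sm(\sigma_k')$. In the original scale, $\rho$ becomes
$\nu\sqrt n\rho=O(\nu\sqrt{n^2\uu+\log n})$. \qed

\subsection{Proof of Theorem \ref{thm:univ}}
Take $H=\widehat A$ and $w=(0,v)$ in case (I). Lemma \ref{lem:resolvent} also
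holds for $W=\widehat B$, with the same $M$. Indeed, let $\E_i$ denote integration
over the column $X_i$. Then $G^i$ is independent of $X_i$, the bounds \eqref{lln}
and \eqref{moments} are immediate, $\E_i\zeta_i=0$, and the bound on $\|W\|$ is
classical. Nothing else was used. Therefore
$$w^Tf(\widehat A+\widehat E)w-w^Tf(\widehat A+\widehat B)w\to0$$
in probability, uniformly in $A$ and $v$, for $f(t)=(t-z)^{-1}$ with
$|\im z|\ge4$. These functions span a dense subspace of $C_0(\R)$: a finite
measure annihilating them has zero Stieltjes transform, by analytic continuation.
So the convergence holds for $f(t)=h(|t|)$, which is the claim. \qed

\smallskip
We can now verify \eqref{bbp}. In this example $s_{ij}=s+o(1)$ in the off-diagonal
blocks, and $M$ differs from $\diag(-1/(z+\omega_i))$ by a bounded matrix of rank
at most four. By the contraction property, $\omega_i=sm+o(1)$, where $m$ is the
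Stieltjes transform of the semicircle law of variance $s$. By Lemma
\ref{lem:resolvent}, the spectral measure of $\widehat A+\widehat E$ at $(0,v_2)$
has Stieltjes transform
$$\frac12\Big(\frac m{1+\theta\sqrt s\,m}+\frac m{1-\theta\sqrt s\,m}\Big)+o(1).$$
The main term is the transform of a probability measure with a density on
$[-2\sqrt s,2\sqrt s]$ and, only if $\theta>1$, two atoms at
$\pm\sqrt s(\theta+1/\theta)$ of total mass $1-\theta^{-2}$. For $\theta\le1$ the
absence of atoms gives \eqref{bbp}. For $\theta>1$, note that $\sigma_1'\to\infty$,
while $\sigma_3'\le\|E\|\le2\sqrt s+o(1)$ by Theorem \ref{thm:norm}(b) and
Hoeffding's inequality. So the mass of the atoms comes from $v_2'$ alone.

\section{Proof of Theorem \ref{thm:sharp}}\label{section:sharp}

We return to the original scale. All estimates hold with probability $1-o(1)$.

(a) Take \eqref{example} with $\lambda=\uu\sqrt n\,(n\uu)^{1/4}$. Then $v_2=w$,
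$\sigma_2=\delta_2=\lambda$ and $\nu\sim\uu$, so the right side of \eqref{main}
tends to zero.

By \eqref{entries}, the upper left quarter of $E$ is $\nu\Xi$, where
$\Xi_{ij}=\varphi(\alpha+x_i+y_j)$ for a constant $\alpha$. Given $x$, the columns
of $\Xi$ are independent, so $\|\Xi\|_F^2=(s+o(1))n^2/4$. Round each $x_i$ down to
a multiple of $1/q$, where $q=\lceil C_1/\uu\rceil$. The resulting matrix $\Xi'$
has rank at most $q$. If $C_1$ is large, \eqref{phi} and the independence of the
columns give $\|\Xi-\Xi'\|_F^2\le\|\Xi\|_F^2/2$. By the Eckart--Young theorem,
$$\sum_{j\le q}\sigma_j(\Xi)^2\ge\|\Xi\|_F^2/2=\Omega(n^2).$$
On the other hand, (Q1) gives $\E\tr(\Xi\Xi^T)^2\le\tau n^4+O(n^3)$, so
$\|\Xi\|=o(n)$. It follows that $\sigma_4(\Xi)=\Omega(n\sqrt\uu)$. As $A$ has rank
two,
$$\sigma_2'\ge\sigma_4(E)=\Omega(\nu n\sqrt\uu).$$
In particular $\|E\|/(\nu\sqrt n)\to\infty$. Conditioning on $x$ and using (Q2),
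we get $\E\|Ew\|^2\le\nu^2n(1+n\tau^4)=o(\nu^2n^2\uu)$. Thus
$$|v_2'\cdot w|\le\frac{\|(A+E)w\|}{\sigma_2'}
\le\frac{\lambda+\|Ew\|}{\sigma_2'}=o(1).$$

(b) Let the first $\lfloor n/10\rfloor$ rows of $A$ consist of ones, and the
others of zeros. By Hoeffding's inequality,
$$\operatorname{row}(E)+\operatorname{col}(E)=(1+10^{-1/2}+o(1))\,\nu\sqrt{sn}.$$
Since $n^2\uu\to\infty$, two of the first $\lfloor n/10\rfloor$ points $x_i$ are
within $o(\uu)$ of each other, by the birthday bound. By \eqref{phi}, the
corresponding rows of $E$ differ by a vector of length $o(\nu\sqrt n)$. Hence
$\|E\|\ge(\sqrt2-o(1))\nu\sqrt{sn}$, and $\sqrt2>1+10^{-1/2}$. \qed

\section{Extensions}\label{section:extension}

\emph{Plain rounding.} One need not undo the scaling. Theorem \ref{thm:main}, with
$r=\rank A$, also holds for the pair $A_1:=D_xAD_y$ and $\fl(A_1)$, where
$\sigma_k,\delta_k,v_k$ now belong to $A_1$. In other words, ordinary rounding
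obeys \eqref{main} for most rescalings of any given matrix.

To see this, note that the error $E_1=D_xED_y$ has norm at most $4\|E\|$. The
column and row spaces of $A_1$ have orthonormal bases $U_1=D_xUR$ and
$V_1=D_yVR'$, where $\|R\|,\|R'\|\le1$ because $D_x,D_y\succeq I$. So
$\|U_1^TE_1V_1\|\le\|U^TD_x^2ED_y^2V\|$. The entries $4^{x_i+y_j-2}\xi_{ij}$
satisfy (Q1). They satisfy (Q2) with $\tau=O(\sqrt\uu)$, by \eqref{phi} and
integration by parts. Lemmas \ref{lem:rows} and \ref{lem:sub} use only these two
properties, and Lemma \ref{lem:schur} concludes as before.

\smallskip
\emph{Rectangular matrices.} Adding zero rows or columns extends Theorems
\ref{thm:main}, \ref{thm:univ} and \ref{thm:norm} to rectangular matrices, with
$n$ the larger dimension.

\smallskip
\emph{Other noise.} The proofs of Theorems \ref{thm:main}--\ref{thm:norm} use
rounding only through Lemma \ref{lem:round}. They apply to any noise $E=\nu\xi$
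with $\xi$ $\tau$-quasirandom, and $\tau^2$ then plays the role of $\uu$. In
Theorem \ref{thm:equi} one assumes that the row and column sums of $(s_{ij})$ are
all equal. In Theorem \ref{thm:univ} one takes $B_{ij}=\pm\nu\sqrt{s_{ij}}$.

\smallskip
Our results concern the error made in storing a matrix, and do not cover errors
made later inside an algorithm. We do not know whether the factor $\log(2r)$ in
Theorem \ref{thm:main} can be removed, or whether the dependence on $r$ and $\uu$
in Theorem \ref{thm:equi} is best possible.

\appendix

\section{Proof of Lemma \ref{lem:barrier}}\label{section:appendix}

We add the rows one at a time while moving a barrier, as in \cite{BSS,SV,CT}. In
place of the trace of the resolvent, we follow the whole resolvent, which is made
a supermartingale; compare the resolvent martingales of \cite{vSW}. Eigenvalues
that come close to the barrier are pushed back, and we show that the total push is
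small.

\smallskip
\emph{The process.} Let $d>0$ and $q\in(0,1)$ be constants, $c:=1/(1-q)$, and
$\kappa:=(\log n)^{-2}$. Start from $M_0:=dI$. At step $t=1,\dots,n$, put
$$H_t:=(M_{t-1}+cS_t)^{-1},\qquad\chi_t:=\mathbf1\{X_t^TH_tX_t\le q\},\qquad
N_t:=M_{t-1}+cS_t-\chi_tX_tX_t^T .$$
Then $N_t$ is positive definite. Let $R_t:=(\kappa-N_t)_+$, $M_t:=N_t+R_t$ and
$G_t:=M_t^{-1}$. Thus $0\prec H_t\preceq G_{t-1}\preceq\kappa^{-1}$.

Put $Y_t:=c\chi_tH_tX_tX_t^TH_t$, and let $\E_{t-1}$ denote expectation given
$X_1,\dots,X_{t-1}$. We have three inequalities. First,
$$G_{t-1}-H_t=H_t(cS_t+c^2S_tG_{t-1}S_t)H_t\succeq cH_tS_tH_t\succeq\E_{t-1}Y_t .$$
Second, $N_t^{-1}\preceq H_t+Y_t$ by the Sherman--Morrison formula. Third,
$N_t^{-1}-G_t\succeq\kappa^{-2}R_t$, because
$1/\lambda-1/\kappa\ge(\kappa-\lambda)/\kappa^2$ for $0<\lambda\le\kappa$. Together
they give
\begin{equation}\label{super}
G_t+\kappa^{-2}R_t\preceq G_{t-1}+Y_t-\E_{t-1}Y_t .
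\end{equation}

\smallskip
\emph{The total push.} We have $\|Y_t\|=c\chi_tX_t^TH_t^2X_t\le c/\kappa$ and
$\|\E_{t-1}Y_t\|\le cL/(n\kappa^2)$. Hence
$\|\sum\E_{t-1}Y_t^2\|\le c^2L/\kappa^3$. Sum \eqref{super} over $t$ and apply
\eqref{freedman}. With probability $1-O(n^{-20})$,
$$\Big\|\sum_tR_t\Big\|\le C\kappa^2\big(1+\kappa^{-3/2}\sqrt{\log n}
+\kappa^{-1}\log n\big)=o(1).$$
If moreover every $\chi_t$ equals $1$, then $M_n\succeq0$ implies
\begin{equation}\label{edge}
\|X\|^2\le d+c\Big\|\sum_tS_t\Big\|+o(1).
\end{equation}

\smallskip
\emph{No row is rejected.} Fix $i$ and condition on $X_i=a$. This does not affect
the process before step $i$. Put $Q_t:=a^TG_ta$ for $t<i$. Then $\chi_i=1$ as soon
as $Q_{i-1}\le q$.

Call a step $t<i$ \emph{large} for $i$ if $|a^TH_tX_t|>\vartheta/\kappa$. Given
the past, this has probability at most $\beta$. Let $w_t:=a^TY_ta$ if $t$ is not
large, and $w_t:=0$ otherwise. Then $0\le w_t\le c\vartheta^2/\kappa^2$, and
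$$\sum_t\E_{t-1}w_t^2\le c^2L\vartheta^2/\kappa^4=c^2L(\log n)^{-2}.$$
For any constant $\eta>0$, \eqref{freedman} shows that all partial sums of
$w_t-\E_{t-1}w_t$ are at most $\eta$, except with probability
$\exp(-\Omega(\log^2n))$. At a large step, Cauchy--Schwarz gives
$a^TY_ta\le cqQ_{t-1}$. So by \eqref{super}, with probability $1-O(n^{-20})$, for
all $i$ and all $t<i$,
\begin{equation}\label{Qbound}
Q_t\le\frac{\|X_i\|^2}d+\eta+cq\sum_{l\le t,\ l\text{ large}}Q_{l-1}.
\end{equation}

(a) Let $p:=\lceil21/\gamma\rceil$. The probability that some $i$ has $p$ large
steps is at most $n(n\beta)^p\le n^{-20}$. Take $q=1/2$, $d=2^{p+2}$ and
$\eta=1/d$. Then $cq=1$, and induction on the number of large steps in
\eqref{Qbound} gives $Q_t\le2^p\cdot2/d=q$. So no row is rejected, and
\eqref{edge} proves the claim.

(b) With probability at least $1-n^2\beta=1-o(1)$ there are no large steps at all.
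Suppose first that $\|X_i\|\le R$ for all $i$ and $\|\sum S_t\|\le\varrho^2$, where
$R,\varrho>0$ are constants. Given $\alpha>0$, take
$$q=\frac R{R+\varrho},\qquad d=R(R+\varrho)+\alpha,\qquad\eta=q-\frac{R^2}d>0.$$
By \eqref{Qbound} no row is rejected, and \eqref{edge} gives
$\|X\|^2\le(R+\varrho)^2+\alpha+o(1)$.

In general, apply this to the rows $X_i\mathbf1\{\|X_i\|\le R\}$, for the finitely
many positive multiples $R\le1+\alpha$ of $\alpha$. Let $\varrho$ be the least
multiple of $\alpha$ exceeding $\|\sum S_t\|^{1/2}$; it also takes finitely many
values. Truncation increases neither $S_t$ nor $\beta$, and it changes nothing
once $R\ge\max_i\|X_i\|$. Since $\alpha$ is arbitrary, the claim follows. \qed

\end{document}
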